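\documentclass{ifacconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib,enumitem,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tot}{\operatorname{Tot}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\qed}{$\blacksquare$}

\begin{document}
\begin{frontmatter}
\title{Exact Linear-Cost Algebraic Tests of Ellipsoid Inclusion Need Equations of Degree at Least $(1/2-o(1))n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After diagonalization, the inclusion of an $n$-dimensional ellipsoid in another depends on the maximum of a concave scalar function that can be evaluated in $\mathcal{O}(n)$ operations. We ask what an exact test of total cost $\mathcal{O}(n)$ would require. Our model is the algebraic computation tree, with the eigenvalues as part of the input. The tree may also extract real roots of monic squarefree polynomials of degree at most $d$, each at the price of one evaluation of the polynomial. For every fixed $\delta>0$ and $d\le(1/2-\delta)n$, we prove that the cost is $\Theta(n\log n)$. For $d\ge n$, cost $\mathcal{O}(n)$ suffices on almost every instance. The lower bound holds even for randomized tests that only handle almost every instance near one prescribed contact configuration. It also holds for testing whether two ellipsoids are disjoint. The proof combines a monodromy argument with bounds on Betti numbers.
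\end{abstract}
\end{frontmatter}

\section{Introduction}

Inclusion tests between ellipsoids are a basic operation in the computation of invariant sets and in abstraction-based control. \citet{CEJ} gave a test in two phases. The first reduces the problem to the inclusion of an axis-aligned ellipsoid in the unit ball. The second maximizes a concave scalar function by bisection. Each bisection step takes $\mathcal{O}(n)$ operations, but the number of steps depends on the precision required near contact.

We study how far the second phase can be improved if its answer must be exact. Linear cost looks plausible, because both answers have certificates that can be checked in $\mathcal{O}(n)$ operations: a multiplier for inclusion, and a point for non-inclusion. One may also hope to finish early by solving smaller equations exactly, such as quadratic models or the stationarity equations of subproblems. We therefore treat the solution of a scalar polynomial equation as a primitive operation, and ask how large its degree $d$ must be. In the model of Section~\ref{sec:model}, where these equations are monic and squarefree, we obtain the following results.
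\begin{itemize}[leftmargin=*]
\item If $d\le(1/2-\delta)n$ with $\delta>0$ fixed, every exact test has cost $\Omega(n\log n)$, however many roots it extracts and however they are nested (Theorem~\ref{th:main}). Neither randomization nor a promise that the instance is close to a known contact instance helps.
\item The same bound holds for deciding disjointness (Corollary~\ref{cor:disjoint}).
\item One equation of degree $n$ gives cost $\mathcal{O}(n)$ on almost every instance (Proposition~\ref{prop:linear}). Thus the degree needed for linear cost is determined within a factor $2+o(1)$.
\item Without any root extraction, cost $\mathcal{O}(n\log n)$ suffices on every instance, contact included (Proposition~\ref{prop:sturm}). Hence the lower bound is tight throughout its range.
\end{itemize}
These results concern exact real arithmetic, with the eigenvalues given as input. They give no lower bound for a fixed numerical tolerance.

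\textbf{Literature Review:}
Maximizing the norm over an ellipsoid is a trust-region subproblem. It can be solved to accuracy $\epsilon$ in a number of iterations that grows like $\log\log(1/\epsilon)$ \citep{Ye}. Exact criteria for the relative position of ellipsoids, based on the roots of one polynomial, appear in \citep{WWK,GH}. Our upper bounds are of this kind and use standard tools. The lower bound is the main contribution.

Classical lower bounds for computation trees use the connected components or the Betti numbers of the accepted set \citep{BenOr,Yao,GV}. Here that set is convex in the center and the semi-axes, so these invariants are trivial. The method of \citet{GKV} treats convex polyhedra by counting their faces. Another known approach starts from the fact that a tree without roots must test a multiple of the equation of the boundary; see \citep{Ramanan,Lickteig}. Our boundary is a discriminant, and the discriminant as a function of the roots has complexity $\Theta(n\log n)$ \citep{BS}.

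We also pass to the algebraic closure of the boundary. With root extraction, however, the complexity of its equation is no longer a lower bound. For example, $\sum_i\sqrt{x_i}\le1$ is decided with $n$ square roots, although the boundary has exponential degree. In our problem, Proposition~\ref{prop:linear} shows that a proof must make use of the degree $d$.

Galois theory has been used to show that certain solutions cannot be \emph{computed} with radicals or with roots of small degree \citep{Bajaj,BDEG}. We borrow the observation that a tower of equations of degree at most $d$ has no symmetry of prime order $p>d$; compare \cite[Lemma~5]{BDEG}. Our \emph{decision} problem is solvable with no roots at all, so this observation has to be turned into a bound on cost. We know of no earlier superlinear lower bound for this problem that allows even square roots.

\textbf{Notations:}
Varieties are complex, and logarithms are in base two. Homology and cohomology have rational coefficients. The sum of the Betti numbers of $S$ is $b(S)$, and $b_c(S)$ is its analogue for cohomology with compact supports. The space of unordered $\mu$-tuples of points of $W$ is $\Sym^\mu W$. A property holds for almost every instance if its exceptions have Lebesgue measure zero.

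\textbf{Outline:}
Section~\ref{sec:prelim} describes the problem and the model. Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:upper} gives the two algorithms.

\section{Preliminary Results}\label{sec:prelim}

\subsection{The Inclusion of Ellipsoids}

An \emph{instance} is a pair $(c,\lambda)\in\R^n\times(0,\infty)^n$. The question is whether
\[
\mathcal{E}=\Big\{x\in\R^n:\ \sum_i\lambda_i(x_i-c_i)^2\le1\Big\}
\]
lies in the closed unit ball. Put $a_i=1/\lambda_i$, $w_i=c_i^2$, $z=(a,w)$ and $a_{\max}=\max_ia_i$. The dual function of \citet{CEJ} is
\[
\ell_z(\beta)=-\beta-\sum_{i=1}^n\frac{w_i\beta}{\beta-a_i}.
\]
By their Lemma~2 and the proof of their Theorem~1, it is concave on $(a_{\max},\infty)$, and
\begin{equation}\label{eq:R}
R(z):=\max_{x\in\mathcal{E}}\|x\|^2=-\sup_{\beta>a_{\max}}\ell_z(\beta).
\end{equation}
Strict inclusion, \emph{contact} and non-inclusion correspond to $R<1$, $R=1$ and $R>1$. The function $R$ is continuous, and $R(\theta z)=\theta R(z)$ for $\theta>0$.

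We shall work with
\[
\psi_z(\beta):=-\frac{1+\ell_z(\beta)}{\beta}=1-\frac1\beta+\sum_{i=1}^n\frac{w_i}{\beta-a_i},
\]
which makes sense for all $z\in\C^{2n}$. For $1\le k\le n/2$, let $\Sigma_k$ be the set of $(z,\beta_1,\dots,\beta_k)\in\C^{2n+k}$ such that:
\begin{itemize}[leftmargin=*]
\item the $a_i$ take at least $2k$ distinct values;
\item the $\beta_l$ are distinct and lie outside $\{0,a_1,\dots,a_n\}$;
\item $\psi_z(\beta_l)=\psi_z'(\beta_l)=0$ for all $l$.
\end{itemize}

\begin{lemma}\label{lem:sigma}
The variety $\Sigma_k$ is smooth, irreducible and defined over $\R$.
\end{lemma}
\begin{pf}
The first two conditions define a Zariski-open set of pairs $(a,\beta)$. The third is a system of $2k$ affine equations in $w$. A linear relation between its rows gives a function
\[
t\mapsto\sum_{l}\Big(\frac{u_l}{\beta_l-t}+\frac{v_l}{(\beta_l-t)^2}\Big)
\]
that vanishes at every $a_i$. Its numerator has degree at most $2k-1$, so it is zero and the relation is trivial. Thus $\Sigma_k$ is a bundle of affine spaces over a smooth irreducible base.\hfill\qed
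\end{pf}

\begin{lemma}\label{lem:contact}
Let $U$ be an open set of instances that contains a contact instance. There are signs $\sigma_i\in\{\pm1\}$ and a set $\Gamma$ of real points of $\Sigma_1$ such that:
\begin{enumerate}
\item for $(z,\beta)\in\Gamma$, all coordinates of $z$ are positive, and $c_i=\sigma_i\sqrt{w_i}$, $\lambda_i=1/a_i$ define a contact instance in $U$;
\item $\Gamma$ is not covered by countably many proper subvarieties of $\Sigma_1$.
\end{enumerate}
\end{lemma}
\begin{pf}
Perturb the given instance so that the $c_i$ are nonzero and the $a_i$ are distinct, and rescale it to restore $R=1$. The result is in $U$ if the perturbation is small. Now $\ell_z$ tends to $-\infty$ at both ends of $(a_{\max},\infty)$, so its maximizer $\beta$ gives a real point $(z,\beta)$ of $\Sigma_1$.

Let $\Gamma$ be a small neighborhood of this point among the real points of $\Sigma_1$. On $\Gamma$ we have $\ell_z(\beta)=-1$ and $\ell_z'(\beta)=0$, so concavity gives (1). By Lemma~\ref{lem:sigma}, a proper subvariety meets $\Gamma$ in a closed nowhere dense set. Baire's theorem gives (2).\hfill\qed
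\end{pf}

\subsection{A model of computation}\label{sec:model}

An \emph{algorithm of degree $d$} is a finite tree whose leaves carry answers. Its nodes operate on the inputs and on earlier results, as follows.
\begin{itemize}[leftmargin=*]
\item Forming an affine combination with real constant coefficients is free. So is branching on the sign of a value.
\item A product or a reciprocal costs $1$.
\item A \emph{root node} specifies a real polynomial $\varphi$ in the earlier values and an indeterminate $y$. It is monic in $y$, of degree between $1$ and $d$. It is presented by a straight-line program made of affine combinations and, say, $k$ products. The node returns the real root of prescribed rank, for instance the largest one, and costs $k+1$.
\end{itemize}
The computation is undefined if it inverts zero, if the requested root does not exist, or if $\varphi$ has a multiple complex root at the current values. An undefined computation counts as a wrong answer. The \emph{cost} of the algorithm is the largest total cost along a path.

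The square root of a positive number is a root node of cost $2$. Hence, for $d\ge2$, lower bounds in this model apply to the usual trees with $+,-,\times,/,\sqrt{\ }$ and comparisons, up to a constant factor.

A \emph{randomized algorithm} of degree $d$ and cost $T$ is a probability distribution on countably many algorithms of degree $d$ and cost at most $T$. It \emph{solves the problem on $U$} if, for almost every instance in $U$, it is right with probability at least $2/3$.

\section{Main results}\label{sec:main}

The proof has three parts. First, a correct algorithm yields a space $W$ of degenerate computations that lies over all of $\Sigma_1$, and a small cost bounds the Betti numbers of $W$. Second, when $\psi_z$ has $p>d$ double zeros, with $p$ prime, the computations attached to these zeros coincide. Third, this coincidence forces the Betti numbers to be large. Until Theorem~\ref{th:main}, algorithms take $z\in\R^{2n}$ as input.

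\subsection{The Space of Degenerate Computations}

We follow a path of an algorithm over $\C$, keeping the conjugate choices of roots. Number its nodes of positive cost $j=1,\dots,J$. To node $j$ attach a pair of polynomials
\[
(\varphi_j,h_j)=\begin{cases}(y-uv,\ 1)&\text{for a product }uv,\\ (y,\ u)&\text{for a reciprocal }1/u,\\ (\varphi,\ \partial\varphi/\partial y)&\text{for a root node.}\end{cases}
\]
Starting from $X_0=\C^{2n}$, define
\begin{align*}
Y_j&=\{(x,y):\ x\in X_{j-1},\ \varphi_j(x,y)=0\},\\
F_j&=\{(x,y)\in Y_j:\ h_j(x,y)=0\},
\end{align*}
and choose a connected component $X_j$ of
\[
\{(x,y,1/h_j(x,y)):\ (x,y)\in Y_j\setminus F_j\}.
\]
The result of node $j$ is $y$ or $1/h_j$, so every value computed so far is an affine function on $X_j$. The map $X_j\to X_{j-1}$ is a local biholomorphism. Hence $X_j$ is a smooth irreducible affine variety of dimension $2n$.

A \emph{program} is such a sequence of nodes and components, with $\dim F_j<2n$ for all $j$. Its cost $T\ge J$ is the sum of the costs of its nodes. Its \emph{degenerate space} is the disjoint union $W=F_1\sqcup\dots\sqcup F_J$. We write $\pi$ for the projection to the input $z$. Its fibers are finite, and some nonzero polynomial $G$ vanishes on $\pi(W)$.

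\begin{lemma}\label{lem:W}
The set $W$ has a semialgebraic topology, inducing the usual one on each $F_j$, for which $\pi:W\to\C^{2n}$ is continuous and proper. If $P\subset\C^{2n}$ is a product of closed discs and points, then
\begin{equation}\label{eq:betti}
b\big(W\cap\pi^{-1}(P)\big)\le2^{C(T+n)},
\end{equation}
where $C$ is an absolute constant.
\end{lemma}
\begin{pf}
For $u\in F_j$ and $i\le j$, let $u_i\in\C^{2i-1}$ list the coordinates, other than $z$, of the image of $u$ in $Y_i$. For $i>j$, put $u_i=\infty$. This embeds $W$ in
\[
\C^{2n}\times\prod_{i\le J}\big(\C^{2i-1}\cup\{\infty\}\big),
\]
where the last $J$ factors are spheres. We claim that $F_1\cup\dots\cup F_j$ is closed in this product for every $j$. Properness then follows.

Take a convergent sequence in $F_j$. The roots of a monic polynomial with bounded coefficients are bounded, so $u_1$ has a finite limit. Let $i\le j$ be the last index for which $u_i$ has a finite limit. This limit defines a point of $Y_i$. If $i=j$, that point is in $F_j$. If $i<j$ and $h_i$ had a nonzero limit, then $1/h_i$ and the next root would be bounded, contradicting the choice of $i$. So the limit is in $F_i$, which proves the claim.

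By the exact sequence for cohomology with compact supports, the left side of \eqref{eq:betti} is at most $\sum_jb_c(F_j\cap\pi^{-1}P)$. Each $F_j$ is open and closed in the set obtained by omitting all choices of components. To describe that set over $P$, introduce one variable for each product used in evaluating the $\varphi_i$ and $h_i$. The product rule shows that $\mathcal{O}(T)$ variables suffice. Separate real and imaginary parts, and write each disc inequality as an equation with a squared slack variable. This gives a real algebraic set $S\subset\R^M$, with $M=\mathcal{O}(T+n)$, defined by quadrics.

The set we want is the quotient of $S$ by the sign changes of the slack variables. Passing to a quotient by a finite group does not increase rational Betti numbers, so $b_c(F_j\cap\pi^{-1}P)\le b_c(S)$.

Place $S$ in a hyperplane of $\R^{M+1}$ that misses the origin, and apply the inversion $x\mapsto x/\|x\|^2$. Adding the origin gives the one-point compactification of $S$, defined by equations of degree at most $4$. By \citet{Milnor}, a real algebraic set in $\R^{M+1}$ defined in degree at most $4$ has total Betti number at most $4\cdot7^{M}$. This bounds $b_c(S)$. Summing over $j$ gives \eqref{eq:betti}.\hfill\qed
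\end{pf}

The \emph{programs of an algorithm} are those obtained from an initial segment of a path, possibly followed by the reciprocal of the value tested at the next node. There are finitely many.

\begin{lemma}\label{lem:constant}
Suppose that $z^*\in\R^{2n}$ lies outside $\pi(W)$ for every program of an algorithm. Then the algorithm is undefined throughout a neighborhood of $z^*$, or gives the same answer throughout a neighborhood of $z^*$.
\end{lemma}
\begin{pf}
The sets $\pi(W)$ are closed by Lemma~\ref{lem:W}, so some complex ball $V$ centered at $z^*$ misses them all. Suppose that the computation is defined at a real point $z^0\in V$. We show by induction along its path that all real points of $V$ follow this path, and that their values are given by a holomorphic section $x:V\to X_j$ of a program.

Consider a node of positive cost. The resultant in $y$ of $\varphi_{j+1}$ and $h_{j+1}$ is nonzero at $x(z^0)$. Since $X_j$ is irreducible, $\dim F_{j+1}<2n$. We extend the program by the component that contains the computation at $z^0$. As $V$ misses $\pi(F_{j+1})$, the two polynomials have no common root at any $x(z)$ with $z\in V$. The roots of $\varphi_{j+1}$ are therefore simple, and they are holomorphic functions on $V$. On the connected set $V\cap\R^{2n}$, the real roots keep their number and their order. The section thus extends as required.

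Consider a test of a value $u$. If $u$ vanishes on $X_j$, the outcome is constant. Otherwise, appending the reciprocal of $u$ gives a program. So $u(x(z))$ has no zero in $V$, and its sign is constant on $V\cap\R^{2n}$.\hfill\qed
\end{pf}

We say that a program \emph{covers $\Sigma_1$} if $z\in\pi(W)$ for a Zariski-dense set of points $(z,\beta)\in\Sigma_1$.

\subsection{Equations of Small Degree and Double Zeros}

Let $z:V\to\C^{2n}$ be a continuous map from a metric space. A \emph{$\mu$-section} over $V$ is a continuous map $s:V\to\Sym^\mu W$ such that all points of $s(v)$ lie over $z(v)$.

\begin{lemma}\label{lem:extend}
Let $V^\circ\subset V$ be dense. Suppose that each point of $V$ has arbitrarily small neighborhoods whose intersection with $V^\circ$ is connected. Then every $\mu$-section over $V^\circ$ extends to $V$.
\end{lemma}
\begin{pf}
Fix $v\in V$, and choose disjoint open neighborhoods of the finitely many points of $W$ over $z(v)$. By properness, they contain all points of $s(v')$ when $v'\in V^\circ$ is close to $v$. The number of these points in each neighborhood is locally constant in $v'$. By connectedness it is constant near $v$. The neighborhoods can be taken arbitrarily small, so $s(v')$ has a limit as $v'\to v$. These limits define a continuous extension.\hfill\qed
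\end{pf}

The next lemma is the only place where the bound on the degree is used.

\begin{lemma}\label{lem:prime}
Let a program of degree $d$ cover $\Sigma_1$, and let $p$ be a prime with $d<p\le n/2$. For some $\mu\ge1$ there is a $\mu$-section $s$ over $\Sigma_1$ such that
\begin{equation}\label{eq:agree}
s(z,\beta_1)=\dots=s(z,\beta_p)
\end{equation}
for every $(z,\beta_1,\dots,\beta_p)\in\Sigma_p$.
\end{lemma}
\begin{pf}
Recall that a morphism with finite fibers to an irreducible variety is a finite topological covering, possibly empty, over a dense Zariski-open set.

For some $j$, the pullback of $F_j\to\C^{2n}$ to $\Sigma_1$ has dense image. It is therefore a covering with $\mu\ge1$ sheets over a dense Zariski-open set, where its fibers form a $\mu$-section. A proper subvariety does not locally disconnect a complex manifold. By Lemmas~\ref{lem:sigma} and~\ref{lem:extend}, the section extends to a $\mu$-section $s$ over $\Sigma_1$.

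For $v=(z,\beta_1,\dots,\beta_p)\in\Sigma_p$, write $s_l(v)=s(z,\beta_l)$, with indices modulo $p$. Choose a dense Zariski-open set $\Sigma_p^\circ$ over which the pullbacks of all the $Y_j$ and $F_j$ are coverings. By continuity, it suffices to prove \eqref{eq:agree} when both $v$ and its shift $v'=(z,\beta_2,\dots,\beta_p,\beta_1)$ lie in $\Sigma_p^\circ$.

Since $\Sigma_p$ is irreducible, there is a path from $v$ to $v'$ in $\Sigma_p^\circ$. Its endpoints have the same $z$. Lifting the path thus gives a permutation $g$ of the fiber of each $Y_j$ over $z$, and $g$ preserves $F_j$. The multiplicities of $s_l$ are constant along the lifted paths, so
\[
g\,s_l(v)=s_l(v')=s_{l+1}(v).
\]
In particular, $g^p$ fixes $s_1(v)$.

The permutation $g$ commutes with the projections $Y_{j+1}\to Y_j$. Their fibers, like those of $Y_1\to\C^{2n}$, have at most $d$ points. By induction on $j$, the order of $g$ on $Y_j$ divides $(d!)^j$, which is coprime to $p$. Hence $g$ fixes $s_1(v)$, and \eqref{eq:agree} follows.\hfill\qed
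\end{pf}

\subsection{A Lower Bound for Testing the Inclusion}

We now construct a family of complex inputs with many double zeros. Let $m\le K\le n-m$. Consider a star made of $K$ segments, called legs, joined at a center. Their free ends are the \emph{tips} $1,\dots,K$. Let $\K$ be the set of $m$-tuples $t=(t_1,\dots,t_m)$ of points of the star such that each leg, with the center removed, contains at most one $t_i$. It is a union of $m$-dimensional cubes, one for each injective assignment of legs to coordinates.

\begin{lemma}\label{lem:family}
Let $G$ be a nonzero polynomial on $\C^{2n}$. There are a closed disc $\Delta_0\subset\C$, distinct interior points $b_1,\dots,b_K$ of $\Delta_0$, and a nonzero polynomial $G_0$ on $\C^m$ with the following property. For every $\rho>0$, there are an embedding $\zeta:\C^m\to\C^{2n}$, obtained by fixing all coordinates except $a_1,\dots,a_m$, and a continuous semialgebraic map $\alpha:\K\to B:=\Delta_0^m$, such that:
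\begin{enumerate}
\item $|G_0|\le\rho$ at every zero of $G\circ\zeta$ in $B$;
\item $|\alpha_i(t)-b_l|\le\rho$ if $t_i$ is the tip $l$;
\item there are continuous functions $\beta_i$, defined where $t_i$ is a tip, such that
\[
\big(\zeta(\alpha(t)),\beta_{i_1}(t),\dots,\beta_{i_k}(t)\big)\in\Sigma_k
\]
whenever $i_1,\dots,i_k$ are distinct and $t_{i_1},\dots,t_{i_k}$ are tips.
\end{enumerate}
\end{lemma}
\begin{pf}
Choose $z^0=(a^0,w^0)$ with $G(z^0)\ne0$, with nonzero coordinates and distinct $a_i^0$, and such that
\[
\psi_0(\beta)=1-\frac1\beta+\sum_{i>m}\frac{w_i^0}{\beta-a_i^0}
\]
has $n-m+1$ simple zeros. The last condition is Zariski-open. It is nonempty, because for real poles and negative weights the zeros interlace the poles. Let $b_1,\dots,b_K$ be among these zeros. Choose a point $o\in\C$, different from all $b_l$, such that no segment $[o,b_l]$ contains another $b_{l'}$. Let $\Delta_0$ contain these segments in its interior.

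For a small $\eta>0$, let $\zeta$ fix $w_i=\eta^2w_i^0$ for $i\le m$, and $(a_i,w_i)=(a_i^0,w_i^0)$ for $i>m$. Then $G\circ\zeta$ is a nonzero polynomial in $(a_1,\dots,a_m,\eta)$. Let $G_0$ be the coefficient of its lowest power of $\eta$. Property (1) holds for all small $\eta$.

Fix a cube of $\K$. On it, $t_i$ lies on a leg $l_i$, at a position $\tau_i\in[0,1]$ measured from the center. Introduce complex unknowns $x_i,y_i$ for $i\le m$, and put
\[
\beta_i=b_{l_i}+\eta x_i,\qquad \alpha_i=(1-\tau_i)o+\tau_i(b_{l_i}+\eta y_i).
\]
Consider the following system, where $j$ ranges over $\{1,\dots,m\}\setminus\{i\}$:
\begin{align*}
\frac{\psi_0(\beta_i)}{\eta}+\frac{w_i^0}{x_i-y_i}+\eta\sum_{j}\frac{w_j^0}{\beta_i-\alpha_j}&=0,\\
\psi_0'(\beta_i)-\frac{w_i^0}{(x_i-y_i)^2}-\eta^2\sum_{j}\frac{w_j^0}{(\beta_i-\alpha_j)^2}&=0.
\end{align*}
When $\tau_i=1$, these two equations say that $\psi_{\zeta(\alpha)}$ and its derivative vanish at $\beta_i$.

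By the choice of $o$, the system is regular at $\eta=0$. Put $\gamma_i=\psi_0'(b_{l_i})\ne0$. At $\eta=0$ the system decouples into
\[
\gamma_ix_i+\frac{w_i^0}{x_i-y_i}=0,\qquad \gamma_i-\frac{w_i^0}{(x_i-y_i)^2}=0.
\]
Fix a square root $\nu_i$ of $w_i^0/\gamma_i$, depending only on $i$ and $l_i$. Then $(x_i,y_i)=(\nu_i,2\nu_i)$ is a solution, with Jacobian determinant $2\gamma_i^2/\nu_i\ne0$. The cube is compact, so for small $\eta$ the implicit function theorem gives a unique nearby solution. It is continuous and semialgebraic in $\tau$.

If $\tau_i=0$, then $\alpha_i=o$, and the equations for the other indices do not involve $l_i$, $x_i$ or $y_i$. By uniqueness, the maps $\alpha$ agree on the intersections of cubes, and so do the functions $\beta_i$ where $t_i$ is a tip.

For small $\eta$, the image of $\alpha$ lies in $B$ and (2) holds. In (3), the $k$ points $\beta_i$ are close to distinct zeros of $\psi_0$. They are not poles, by the choice of $o$ and because $\beta_i-\alpha_i=\eta(x_i-y_i)\ne0$. Finally, the corresponding $\alpha_i$ and the fixed $a_j^0$ give $k+n-m\ge2k$ distinct values.\hfill\qed
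\end{pf}

\begin{proposition}\label{prop:count}
Let $q,r\ge1$ be integers with $(2q+1)r\le n$, and put $m=qr$. Let $p$ be a prime with $d<p\le m$. If a program of degree $d$ and cost $T$ covers $\Sigma_1$, then
\[
m^{m-p}\le(12q)^m\,2^{C(T+n)}.
\]
\end{proposition}
\begin{pf}
Put $K=(q+1)r$, so that $m\le K\le\min(2m,n-m)$. Apply Lemma~\ref{lem:family} to a nonzero polynomial $G$ that vanishes on $\pi(W)$.

\emph{Step 1: choice of $\rho$.}
For small $\rho\ge0$, the closed discs $\Delta_l$ of radius $\rho$ about $b_l$ are disjoint and interior to $\Delta_0$. Put
\[
A_\rho=\bigcup_{i\le m,\ 1\le l\le K}\{a\in B:a_i\in\Delta_l\},
\]
and $V_\rho=\{a\in B:|G_0(a)|\le\rho\}$. We claim that, for small $\rho>0$, the map
\begin{equation}\label{eq:zero}
H_m(V_\rho,V_\rho\cap A_\rho)\to H_m(B,A_\rho)
\end{equation}
is zero.

We use the Artin--Grothendieck theorem: a constructible sheaf on an affine variety of dimension $k$ has no cohomology in degrees above $k$ \cite[Thm.~3.1.13]{Laz}. Let $Z=\{G_0=0\}\subset\C^m$, and let $A'$ be the union of the hyperplanes $a_i=b_l$. Applied to the constant sheaf on $Z\setminus A'$ extended by zero, the theorem gives $H^m(Z,Z\cap A')=0$.

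The inclusions identify the finite-dimensional spaces $H^m(\C^m,A')$, $H^m(B,A_0)$ and $H^m(B,A_\rho)$. So each of their classes restricts to zero on $(V_0,V_0\cap A_0)$. This pair is the decreasing intersection of the compact semialgebraic pairs $(V_\rho,V_\rho\cap A_\rho)$. By continuity of \v{C}ech cohomology, all the classes restrict to zero for small $\rho>0$. Duality proves the claim. Fix such a $\rho$, and the corresponding $\zeta$ and $\alpha$.

\emph{Step 2: the Mayer--Vietoris complexes.}
A \emph{label} is a vector $\iota\in\{0,\dots,K\}^m$. Its size $|\iota|$ is the number of its nonzero entries. It is \emph{injective} if these entries are distinct. Put
\begin{align*}
B_\iota&=\textstyle\prod_i\Delta_{\iota_i},\qquad W_\iota=W\cap\pi^{-1}(\zeta(B_\iota)),\\
\K_\iota&=\{t\in\K:\ t_i\text{ is the tip }\iota_i\text{ whenever }\iota_i\ne0\}.
\end{align*}
Let $L$ be the complex spanned over $\Q$ by the labels and graded by size. Its differential sets each nonzero entry to zero in turn, with alternating signs. For $S\in\{B,W,\K\}$, define
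\[
\Tot_k(S)=\bigoplus_\iota\ \iota\otimes C_{k-|\iota|}(S_\iota),
\]
with differential $\iota\otimes\xi\mapsto\partial\iota\otimes\xi+(-1)^{|\iota|}\iota\otimes\partial\xi$. Here $C_*$ denotes singular chains; for $\K$ we shall use simplicial chains instead. This is the augmented Mayer--Vietoris complex of the sets $S_\iota$ with $|\iota|=1$. These sets can be triangulated simultaneously, so
\[
H_*(\Tot S)=H_*\Big(S_{0},\ \bigcup_{|\iota|=1}S_\iota\Big).
\]
Let $\Tot^{<p}$ be the subcomplex formed by the labels of size less than $p$.

The augmentation $\varepsilon:\Tot S\to L$ sends $\iota\otimes(\text{point})$ to $\iota$, and chains of positive dimension to zero. Since $L_{m+1}=0$ and $p\le m$, it induces maps to $L_m$ from both $H_m(\Tot S)$ and $H_m(\Tot S/\Tot^{<p}S)$.

By Lemma~\ref{lem:family}(1), the map $H_m(\Tot W)\to H_m(\Tot B)$ factors through \eqref{eq:zero}. It also commutes with $\varepsilon$. Therefore
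\begin{equation}\label{eq:aug}
\varepsilon=0\quad\text{on }H_m(\Tot W).
\end{equation}

\emph{Step 3: many cycles.}
Let $\Lambda\subset L_m$ be the space of cycles supported on injective labels. An element $\sum f_\iota\iota$ of $L_m$ is a cycle exactly when its coefficients sum to zero as any one entry of $\iota$ varies.

Split $\{1,\dots,K\}$ into $r$ blocks of size $q+1$. Take an ordered partition of the $m$ coordinates into $r$ groups of size $q$. Suppose that $\iota$ maps each group injectively into the corresponding block. Its values on a group, followed by the unused element, then form a permutation of the block. Let $f_\iota$ be the product of the signs of these $r$ permutations, and let $f_\iota=0$ for all other labels.

As one entry of $\iota$ varies, either all coefficients vanish, or exactly two are nonzero and they are opposite. So $f\in\Lambda$. Different partitions give disjoint supports, and hence
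\begin{equation}\label{eq:many}
\dim\Lambda\ge\frac{m!}{(q!)^r}\ge\Big(\frac{m}{3q}\Big)^m.
\end{equation}

The set $\K_\iota$ is empty unless $\iota$ is injective. In that case it is contractible, by moving the free coordinates to the center. Thus $\varepsilon$ induces an isomorphism from the homology of $\Tot\K$ to that of the complex of injective labels. In particular, $H_m(\Tot\K)\cong\Lambda$.

\emph{Step 4: lifting to $W$.}
Let $s$ be the $\mu$-section of Lemma~\ref{lem:prime}. On $\K'=\bigcup_{|\iota|\ge p}\K_\iota$, put
\[
\tilde s(t)=s\big(\zeta(\alpha(t)),\beta_i(t)\big),
\]
where $i$ is any index for which $t_i$ is a tip. Any two such indices belong to a set of $p$ of them. By Lemma~\ref{lem:family}(3) and \eqref{eq:agree}, the choice of $i$ does not matter. So $\tilde s$ is a $\mu$-section over $\K'$.

We turn $\tilde s$ into a chain map, as in the transfer for ramified coverings \citep{Smith}. The pullback of $W$ to $\K'$ is semialgebraic and has finite fibers. By Hardt's triviality theorem and the triangulation theorem \cite[Ch.~5 and~9]{BPR}, there is a triangulation of $\K$, compatible with all the $\K_\iota$, such that this pullback is a trivial covering over each open simplex of $\K'$.

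Over such a simplex, $\tilde s$ consists of $\mu$ sheets, counted with multiplicity. Each extends to the closed simplex by Lemma~\ref{lem:extend}. Fix an order on the vertices, and send the simplex to the sum of the resulting $\mu$ singular simplices of $W$. Their restrictions to a face are continuous sections that together form $\tilde s$. They are therefore the sheets assigned to that face, with the same multiplicities. So this assignment commutes with the boundary.

It maps $C_*(\K_\iota)$ to $C_*(W_\iota)$ for $|\iota|\ge p$, by Lemma~\ref{lem:family}(2). We obtain a chain map
\[
\Tot\K/\Tot^{<p}\K\ \longrightarrow\ \Tot W/\Tot^{<p}W
\]
that multiplies augmentations by $\mu$.

\emph{Step 5: counting.}
Consider the composition
\[
\Lambda\to H_m(\Tot W/\Tot^{<p}W)\to H_{m-1}(\Tot^{<p}W).
\]
The first map comes from Steps 3 and 4, and the second is the connecting homomorphism. If $f$ is in the kernel, then its image in the middle group comes from a class in $H_m(\Tot W)$ with augmentation $\mu f$. By \eqref{eq:aug}, $f=0$. So the composition is injective.

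There are at most $2^mK^p$ labels of size less than $p$. Filtering by size and using \eqref{eq:betti}, we get
\[
\dim\Lambda\le\sum_{|\iota|<p}b(W_\iota)\le2^m(2m)^p\,2^{C(T+n)}.
\]
Comparison with \eqref{eq:many} completes the proof.\hfill\qed
\end{pf}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $\kappa>0$ with the following property. Let $0<\delta<1/2$ and $n\ge n_0(\delta)$. Let $U$ be any open set of instances that contains a contact instance. Then every randomized algorithm of degree $d\le(1/2-\delta)n$ that solves the inclusion problem on $U$, in the sense of Section~\ref{sec:model}, has cost
\[
T\ge\kappa\,\delta\,n\log n.
\]
\end{theorem}
\begin{pf}
Take $\sigma$ and $\Gamma$ from Lemma~\ref{lem:contact}. Precede each algorithm in the distribution by the computation of $c_i=\sigma_i\sqrt{w_i}$ and $\lambda_i=1/a_i$. The algorithms now take $z$ as input. They have degree $\max(d,2)$, and their programs have cost at most $T+3n+1$.

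We claim that one of these countably many programs covers $\Sigma_1$. Otherwise, Lemma~\ref{lem:contact}(2) gives $(z^*,\beta^*)\in\Gamma$ with $z^*$ outside all the sets $\pi(W)$. By homogeneity of $R$, the point $z^*$ is in the closure of both open sets $\{R<1\}$ and $\{R>1\}$. Choose sequences $z_k^-\to z^*$ and $z_k^+\to z^*$ in these two sets, consisting of inputs on which the success probability is at least $2/3$.

For each $k$, the probability of being right on both $z_k^-$ and $z_k^+$ is at least $1/3$. By Lemma~\ref{lem:constant}, each algorithm is right on both for only finitely many $k$. The probability therefore tends to zero. This contradiction proves the claim.

Put $q=\lceil1/\delta\rceil$, $r=\lfloor n/(2q+1)\rfloor$ and $m=qr$. Then $m\ge(1/2-\delta/4)n-q$. For large $n$, the prime number theorem gives a prime $p>2$ with
\[
(1/2-\delta)n<p\le(1/2-3\delta/4)n.
\]
Thus $m-p\ge\delta n/2-q>0$, and Proposition~\ref{prop:count} gives
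\[
C(T+4n+1)\ge(\delta n/2-q)\log m-m\log(12q).
\]
For $n\ge n_0(\delta)$, this implies the bound with $\kappa=1/(4C)$.\hfill\qed
\end{pf}

\subsection{Consequences of Theorem~\ref{th:main}}

The set $U$ may be as small as we like. For example, it may contain only instances with sorted and well-separated eigenvalues, whose optimal multiplier is known in advance to any prescribed positive accuracy.

Consider also an iterative method in our model whose iterations cost $\mathcal{O}(n)$, such as bisection or Newton's method on $\ell_z$. If it is modified to decide every instance within a number of iterations depending only on $n$, that number is $\Omega(\log n)$. This remains true if the iterations use root nodes of degree up to $(1/2-\delta)n$.

\citet{CEJ} propose extending their method to the intersection of ellipsoids. That problem meets the same obstruction.

\begin{corollary}\label{cor:disjoint}
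Theorem~\ref{th:main} also holds for deciding whether $\mathcal{E}$ and the unit ball are disjoint, on any open set of instances that contains an externally tangent pair.
\end{corollary}
\begin{pf}
Convex duality, with multiplier $-\beta\ge0$, gives
\[
R_-(z):=\min_{x\in\mathcal{E}}\|x\|^2=\max_{\beta\le0}\big(-\ell_z(\beta)\big),
\]
and $-\ell_z$ is concave on $(-\infty,0]$. The sets are disjoint when $R_->1$ and externally tangent when $R_-=1$. In the latter case the maximizer is negative, since $\ell_z(0)=0$. Both $\psi_z$ and $\psi_z'$ vanish there. The function $R_-$ is continuous and homogeneous of degree one. So the proofs of Lemma~\ref{lem:contact} and Theorem~\ref{th:main} apply with $R_-$ in place of $R$, and with the same variety $\Sigma_1$.\hfill\qed
\end{pf}

\section{Exact Algorithms}\label{sec:upper}

Both algorithms use the monic polynomial of degree $n+1$
\[
N(\beta)=\beta\,\psi_z(\beta)\prod_{i=1}^n(\beta-a_i).
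\]
On $(a_{\max},\infty)$ it has the sign of $\chi:=-1-\ell_z$. The function $\chi$ is convex and analytic there, and tends to $+\infty$ as $\beta\to\infty$. It thus has at most two zeros. By \eqref{eq:R}, its infimum is $R-1$.

\subsection{One equation of degree $n$}

\begin{proposition}\label{prop:linear}
For $n\ge3$, an algorithm of degree $n$ and cost $\mathcal{O}(n)$, with a single root node, decides inclusion on almost every instance.
\end{proposition}
\begin{pf}
Start from $N_0=y-1$ and $Q_0=y$, and put
\[
N_i=(y-a_i)N_{i-1}+w_iQ_{i-1},\qquad Q_i=(y-a_i)Q_{i-1}.
\]
Then $N_n=N(y)$. Differentiating this recurrence evaluates the monic polynomial $N'/(n+1)$ with $\mathcal{O}(n)$ products. The algorithm extracts its largest real root $\gamma$. It reports inclusion exactly when $\gamma>a_{\max}$ and $N(\gamma)\le0$. Such a report is correct by \eqref{eq:R}.

Suppose that the $w_i$ are positive and the $a_i$ are distinct. Then $N$ has a root between any two consecutive $a_i$, so $N'$ has a real root. If the inclusion is strict, $N$ has two further roots above $a_{\max}$ and is negative between them. All $n+1$ roots of $N$ are then real and simple. By Rolle's theorem, $N'$ is squarefree and $\gamma$ lies between the two largest roots of $N$. So inclusion is reported.

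This also shows that the discriminant of $N'$ is a nonzero polynomial in $z$. The computation is therefore defined almost everywhere. Contact instances have measure zero by homogeneity of $R$.\hfill\qed
\end{pf}

\subsection{No root extraction}

\begin{proposition}\label{prop:sturm}
An algorithm of cost $\mathcal{O}(n\log n)$, with no root nodes, distinguishes strict inclusion, contact and non-inclusion on every instance.
\end{proposition}
\begin{pf}
The limit $\chi_0\in\R\cup\{+\infty\}$ of $\chi$ at $a_{\max}$ can be computed at cost $\mathcal{O}(n)$. Let $k$ be the number of distinct roots of $N$ in $(a_{\max},\infty)$. Convexity and analyticity of $\chi$ give the following cases.
\begin{itemize}[leftmargin=*]
\item If $\chi_0<0$, the inclusion is strict.
\item If $\chi_0=0$, it is strict for $k=1$, and there is contact for $k=0$.
\item If $\chi_0>0$, it is strict for $k=2$, there is contact for $k=1$, and inclusion fails for $k=0$.
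\end{itemize}

It remains to find $k$. By evaluation and interpolation at constant points, multiplying polynomials of degree $j$ costs $\mathcal{O}(j)$. Adding the fractions in $\psi_z(a_{\max}+x)$ along a balanced binary tree therefore gives the coefficients of $N(a_{\max}+x)$ at cost $\mathcal{O}(n\log n)$. Remove any factor that is a power of $x$.

The Knuth--Sch\"onhage algorithm computes all the quotients in Euclid's algorithm for this polynomial and its derivative with $\mathcal{O}(n\log n)$ nonscalar multiplications and divisions \citep{Strassen}. The remainder recurrence then gives the degrees, the leading coefficients and the values at $0$ of all remainders, at cost $\mathcal{O}(n)$. Sturm's theorem yields $k$.\hfill\qed
\end{pf}

\section{Conclusion and Future Work}

In the model of Section~\ref{sec:model}, exact verification of the inclusion of an axis-aligned ellipsoid in the unit ball costs $\Theta(n\log n)$ whenever $d\le(1/2-\delta)n$ with $\delta>0$ fixed. Equations of such degrees save at most a constant factor over rational arithmetic. A single equation of degree $n$ brings the cost down to $\mathcal{O}(n)$ on almost every instance.

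The range of degrees between $n/2$ and $n$ remains open. Our argument stops near $n/2$ because $N$ has at most $(n+1)/2$ distinct multiple roots. It also needs the eigenvalues to vary. Whether a superlinear bound holds for a fixed shape, with only the center as input, is a second open question.

\end{document}
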